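# Sampling Points for Which Discrete and Continuous Regularization Agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a first-kind equation $\mathscr Ku=f$ is observed through data $d_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, and that the range $H$ of $\mathscr K$ is infinite-dimensional with a continuous reproducing kernel on a compact set. We prove that there is a single sequence of points, depending on the kernel, whose equally weighted discrete norm approximates the $L^2$-norm on $H$ for every $n$ and at every level of regularization. The order of the error cannot be improved in general, and the two norms differ by $o(n^{-1/2})$ uniformly on the unit ball of $H$. No further condition on the kernel is needed. For independent normal errors of known variance, data at these points are asymptotically equivalent, on bounded sets of solutions, to continuous data in white noise. For uncorrelated errors of equal variance, eigenvalues of order $j^{-2p}$ and each nonzero $f\in H$, the least expected squared error of the regularized solution is asymptotically the same as with continuous data. The uniform approximation can fail for equally spaced points and for almost every random sequence.

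## 1. Introduction

Let $X$ be a compact metric space and $\omega$ a Borel probability measure with support $X$. We study a linear equation
$$\mathscr Ku(x)=f(x),\qquad x\in X,$$
for an element $u$ of a real Hilbert space $W$, from the observations
$$d_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The leading example is $\mathscr Ku(x)=\int_0^1K(x,t)u(t)\,dt$, with Lebesgue measure on $X=[0,1]$. The regularized solution $u_{n\alpha}$ minimizes
$$\frac1n\sum_{i=1}^n(\mathscr Ku(x_i)-d_i)^2+\alpha\|u\|_W^2. \tag{1.1}$$

Our framework is that of Lukas [17]. Suppose that $\mathscr Ku(x)=(\eta_x,u)_W$ and that $Q(x,y)=(\eta_x,\eta_y)_W$ is continuous. Then $Q$ is the reproducing kernel of $H=\mathscr K(W)$, and $\|f\|_H=\|\mathscr K^\dagger f\|_W$, where $\mathscr K^\dagger f$ is the solution of least norm. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\omega)$, and put
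$$(f,g)_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad |f|_n^2=(f,f)_n,$$
$$\mathscr Qf=\int Q(\cdot,y)f(y)\,d\omega(y),\qquad \mathscr Q_nf=\frac1n\sum_{i=1}^nQ(\cdot,x_i)f(x_i).$$
With $Q_n$ denoting the matrix $[Q(x_i,x_l)]$, the minimizer of (1.1) satisfies
$$\mathscr Ku_{n\alpha}=\sum_iQ(\cdot,x_i)[(Q_n+n\alpha I)^{-1}\mathbf d]_i,\qquad(\mathscr Q_n+\alpha)\mathscr Ku_{n\alpha}=\frac1n\sum_id_iQ(\cdot,x_i). \tag{1.2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\mathscr Q$, assumed infinite in number, with continuous orthonormal eigenfunctions $\phi_j$. By Mercer's theorem, $Q(x,y)=\sum\lambda_j\phi_j(x)\phi_j(y)$ uniformly. For $\mu\ge0$, let $H_\mu$ consist of those $f=\sum f_j\phi_j$ for which
$$\|f\|_\mu^2=\sum f_j^2/\lambda_j^\mu<\infty.$$
Thus $H_1=H$. We measure the error by
$$\mathscr E_n(\alpha)=E\|\mathscr Ku_{n\alpha}-f\|_\mu^2,$$
which for $\mu=1$ is $E\|u_{n\alpha}-\mathscr K^\dagger f\|_W^2$.

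Much of the theory of regularization is developed for the *continuous data*
$$z_j=f_j+n^{-1/2}\xi_j,\qquad j=1,2,\dots, \tag{1.3}$$
where the $\xi_j$ are uncorrelated, with mean $0$ and the same variance $\sigma^2$ as the $\varepsilon_i$. For independent normal $\xi_j$ this is the white noise model. Here regularization replaces $z_j$ by $\lambda_jz_j/(\lambda_j+\alpha)$, and its error is explicit:
$$\bar{\mathscr E}_n(\alpha)=\sum_j\frac{\alpha^2f_j^2+\sigma^2\lambda_j^2/n}{\lambda_j^\mu(\lambda_j+\alpha)^2}. \tag{1.4}$$

We ask whether, for an arbitrary continuous $Q$, there are points at which the discrete problem behaves like the continuous one. The answer is yes. To describe it, define
$$N(\alpha)=\max_{x\in X}\sum_j\frac{\lambda_j\phi_j(x)^2}{\lambda_j+\alpha},\qquad\kappa=\max_{x\in X}Q(x,x).$$
The function $N(\alpha)$ is nonincreasing and $\alpha N(\alpha)$ is nondecreasing, so $N$ is continuous. Integration and Dini's theorem give
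$$\sum_j\frac{\lambda_j}{\lambda_j+\alpha}\le N(\alpha)\le\frac\kappa\alpha,\qquad\lim_{\alpha\to0}\alpha N(\alpha)=0. \tag{1.5}$$
The discretization error at the level $\alpha$ is
$$\delta_n(\alpha)=\sup_{0\ne f\in H}\frac{\bigl||f|_n^2-\|f\|^2\bigr|}{\|f\|^2+\alpha\|f\|_H^2}. \tag{1.6}$$
We find one sequence $x_1,x_2,\dots$ with $\delta_n(\alpha)\le C(N(\alpha)/n)^{1/2}$ for all $n$ and all $\alpha\le\lambda_1$ such that $N(\alpha)\le n$. The comparison with (1.3) uses all these levels at once. Since continuity supplies no rate in (1.5), the argument has no room for a logarithmic factor.

Section 2 contains the results. The points are obtained in Section 4 by repeated halving, using an estimate of signed sums from Section 3. Section 5 turns the comparison of norms into a transformation of the data, Section 6 treats the bias and variance, and Section 7 gives examples.

Wahba [21] derived the rate $n^{-2p/(4p+1)}$ for $\mu=1$, $f\in H_2$ and $\lambda_j$ of order $j^{-2p}$, by supposing that the eigensystem of $\mathscr Q$ approximates that of $Q_n/n$. Lukas [17] replaced this supposition by the quadrature hypothesis
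$$|(f,g)-(f,g)_n|\le k_n\|f\|_\nu\|g\|_\nu,\qquad 0<\nu<1-1/4p.$$
He obtained rates when $\mu<2-\nu-1/2p$ and $k_n\alpha^{-\nu-1/4p}\to0$; see also Cox [6]. The hypothesis is verified there when $\mathscr K$ maps into a suitable Sobolev space. Those authors take the points as given, whereas we choose them. For random points and a fixed $f$, upper bounds of the same order are proved for $\mu\le1$ by Blanchard and Mücke [3] and Fischer and Steinwart [10]. Li, Gan, Shi and Lin [15] obtain exact asymptotics under a condition on the eigenfunctions. Equivalence with white noise at fixed points is known for Hölder and Sobolev type classes on intervals, cubes and spheres; see Brown and Low [5], Reiß [20] and Kroll [13].

For one value of $\alpha$ at a time, bounds on $\delta_n(\alpha)$ without a logarithm come from the theorem of Marcus, Spielman and Srivastava [18] and the halving method of Nitzan, Olevskii and Ulanovskii [19], which we also use. The closest results are those of Limonova and Temlyakov [16], Dolbeault, Krieg and Ullrich [7] and Bownik [4]. Bownik also treats several families of vectors together, but the bound for each family then involves the sum of the traces over all of them.

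For one family, the estimate of Section 3 is due to Kyng, Luh and Song [14]. Our proof uses a variational problem of the kind introduced by Ezeunala and Jiang [9] and Kathuria [11], [12]. In particular, the trace penalty and the invertibility argument appear in [9]. Akbas and Sra [1] give bounds for general symmetric matrices in terms of a variance and Frobenius norms, so we claim no priority for that estimate. Its proof is included to make the paper self-contained.

## 2. Main Results

The following assumptions will be used in various combinations.

*Assumptions.*

2.1. The kernel $Q$ is continuous and positive semidefinite on $X\times X$, and $H$ is infinite-dimensional.

2.2. The errors have mean $0$, are uncorrelated, and have a common variance $\sigma^2>0$.

2.3. There are $p>1/2$ and $a_1,a_2>0$ with $a_1j^{-2p}\le\lambda_j\le a_2j^{-2p}$ for all $j$.

2.4. The number $\nu\in(0,1]$ is such that $Q_\nu(x,y)=\sum\lambda_j^\nu\phi_j(x)\phi_j(y)$ converges uniformly.

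Assumption 2.4 always holds with $\nu=1$. The letter $C$ stands for absolute constants. We write $g\lesssim h$ if $g/h$ is bounded, $g\approx h$ if $g\lesssim h\lesssim g$, and $g\sim h$ if $g/h\to1$.

**THEOREM 2.1.** *Under Assumption 2.1 there is a sequence $x_1,x_2,\dots$ in $X$, with repetitions allowed, that has the following properties.*

(a) *For all $n\ge1$, $\alpha>0$ and $f\in H$,*
$$\bigl||f|_n-\|f\|\bigr|\le C\Bigl(\frac{N(\alpha)}n\Bigr)^{1/2}\bigl(\|f\|^2+\alpha\|f\|_H^2\bigr)^{1/2}. \tag{2.1}$$

(b) *The numbers*
$$\rho_n=\sup_{\|f\|_H\le1}\Bigl|\Bigl(\sum_{i=1}^nf(x_i)^2\Bigr)^{1/2}-n^{1/2}\|f\|\Bigr|$$
*satisfy $\rho_n\le C\kappa^{1/2}$ and $\rho_n\to0$.*

(c) *For all $m\ge0$ and $n\ge1$,*
$$\sum_{j>m}\lambda_j|\phi_j|_n^2\le C\Bigl(\sum_{j>m}\lambda_j+\frac\kappa n\Bigr). \tag{2.2}$$

*Proof.* Take the sequence of Theorem 4.2, which satisfies (c). For $f\ne0$ put $\beta=\|f\|^2/\|f\|_H^2\in(0,\lambda_1]$ and $t=|f|_n/\|f\|$. Then
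$$|t^2-1|\le2\delta_n(\beta)\le C(\theta+\theta^2),\qquad\theta=(N(\beta)/n)^{1/2}.$$
Now $|t-1|$ is bounded by both $|t^2-1|$ and $|t^2-1|^{1/2}$. Using the first bound if $\theta\le1$ and the second otherwise, we get
$$n\bigl(|f|_n-\|f\|\bigr)^2\le CN(\beta)\|f\|^2=C\beta N(\beta)\|f\|_H^2. \tag{2.3}$$
If $\alpha\le\beta$ then $N(\beta)\le N(\alpha)$, and if $\alpha\ge\beta$ then $\beta N(\beta)\le\alpha N(\alpha)$. This proves (a). Also, (1.5) gives $\rho_n\le C\kappa^{1/2}$.

Fix $\alpha$ and let $\|f\|_H=1$. If $\beta\le\alpha$, then (2.3) is at most $C\alpha N(\alpha)$. If $\beta>\alpha$, then with $\alpha_0$ as in Theorem 4.2,
$$\bigl||f|_n-\|f\|\bigr|\le\alpha^{-1/2}(\lambda_1+\alpha_0)\delta_n(\alpha_0)=o(n^{-1/2}).$$
Hence $\limsup\rho_n^2\le C\alpha N(\alpha)$. Letting $\alpha\to0$ proves (b). □

This is an existence theorem. The points depend on $Q$ and $\omega$, and the constant we obtain is large.

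A first consequence is a quantitative version of Wahba's supposition about the eigenvalues. Let $\lambda_{n1}\ge\lambda_{n2}\ge\cdots$ be the eigenvalues of $Q_n/n$, followed by zeros.

**COROLLARY 2.1.** *Under Assumption 2.1, the points of Theorem 2.1 satisfy*
$$\bigl|(\lambda_{nj}/\lambda_j)^{1/2}-1\bigr|\le C(N(\lambda_j)/n)^{1/2}\qquad\text{for all }n\text{ and }j.$$
*If Assumption 2.3 holds and the $\phi_j$ are uniformly bounded, the right side is $\lesssim(j/n)^{1/2}$.*

*Proof.* The numbers $\lambda_j$ and $\lambda_{nj}$ are the minimax values of the forms $\|f\|^2$ and $|f|_n^2$ on the unit sphere of $H$. Apply (2.1) with $\alpha=\lambda_j$, and put $\theta=C(2N(\lambda_j)/n)^{1/2}$. A unit vector orthogonal to $\phi_1,\dots,\phi_{j-1}$ has $\|f\|^2\le\lambda_j$, so $|f|_n\le(1+\theta)\lambda_j^{1/2}$. A unit vector in the span of $\phi_1,\dots,\phi_j$ has $\|f\|^2\ge\lambda_j$, so $|f|_n\ge(1-\theta)\|f\|$. The minimax principle gives the bound. In the special case, $N(\lambda_j)\lesssim\sum_l\lambda_l/(\lambda_l+\lambda_j)\lesssim j$. □

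Next we compare the data themselves. Define
$$A_nf=(f(x_i))_{i\le n}\in\mathbb R^n,\qquad B_nf=(n^{1/2}f_j)_{j\ge1}\in\ell^2.$$
The Le Cam distance between two kinds of data is at most $\Delta$ if each can be transformed, by a randomization not depending on $u$, into data whose law is within $\Delta$ of the law of the other in total variation, for every admissible $u$. Any procedure for one kind then has a counterpart for the other whose risk differs by at most $\Delta$, for every loss with values in $[0,1]$.

**THEOREM 2.2.** *Under Assumption 2.1, take the points of Theorem 2.1. There are linear maps $T_n:\mathbb R^n\to\ell^2$ and $T_n':\ell^2\to\mathbb R^n$, of norm at most $1$, such that for all $f\in H$,*
$$\|T_nA_nf-B_nf\|_{\ell^2}\le\rho_n\|f\|_H,\qquad\|T_n'B_nf-A_nf\|_{\mathbb R^n}\le\rho_n\|f\|_H.$$
*If the $\varepsilon_i$ and $\xi_j$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$ known, the Le Cam distance between $(d_1,\dots,d_n)$ and the data* (1.3), *over $\|u\|_W\le R$, is at most $R\rho_n/(\sigma\sqrt{2\pi})$. In particular it tends to $0$ for fixed $R$ and $\sigma$.*

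*Proof.* The maps come from Theorem 2.1(b) and Lemma 5.1, applied in both directions.

Let $\zeta$ be a further sequence of independent $N(0,\sigma^2)$ variables. A bounded operator acts on such a sequence coordinatewise, through almost surely convergent series. The sequence
$$T_n\mathbf d+(I-T_nT_n^*)^{1/2}\zeta$$
is normal with mean $T_nA_nf$ and covariance $\sigma^2I$. The sequence $n^{1/2}\mathbf z$ has mean $B_nf$ and the same covariance. Two such laws whose means are a distance $a$ apart differ by at most $a/(\sigma\sqrt{2\pi})$ in total variation. The reverse transformation is formed from $T_n'$ in the same way. Finally, $\|\mathscr Ku\|_H\le\|u\|_W$. □

The method (1.1) itself requires neither normal errors nor a transformation of the data. Under Assumption 2.4, the kernel $Q_\nu$ satisfies Assumption 2.1, with space $H_\nu$ and eigenvalues $\lambda_j^\nu$. As in [17], $f$ may lie outside $H$ when $\nu<1$.

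**THEOREM 2.3.** *Let Assumptions 2.1–2.4 hold, and take the points given by Theorem 2.1 for the kernel $Q_\nu$. Let $0\le\mu\le2-\nu$ and $f\in H_\mu\cap H_\nu$.*

(a) *If $\alpha=\alpha(n)\to0$ and $n\alpha^\nu\to\infty$, then $\mathscr E_n(\alpha)\sim\bar{\mathscr E}_n(\alpha)$, uniformly for $\|f\|_\nu$ bounded.*

(b) *For each fixed $f\ne0$,*
$$\inf_{\alpha>0}\mathscr E_n(\alpha)\sim\inf_{\alpha>0}\bar{\mathscr E}_n(\alpha).$$

*Proof.* In the notation of Section 6, $\mathscr E_n=\|b_n\|_\mu^2+V_n$ and $\bar{\mathscr E}_n=\|b\|_\mu^2+\bar V_n$. Theorems 6.1 and 6.2 give
$$|\mathscr E_n^{1/2}-\bar{\mathscr E}_n^{1/2}|\le\|b_n-b\|_\mu+|V_n^{1/2}-\bar V_n^{1/2}|=o(\bar V_n^{1/2}),$$
which proves (a).

For (b), put $\alpha_n=(\ln n/n)^{1/\nu}$. We first show that $\mathscr E_n/\bar{\mathscr E}_n\to1$ uniformly for $\alpha\ge\alpha_n$. By (a) and a passage to subsequences, it suffices to treat $\alpha$ bounded away from $0$. Then $\|b\|_\mu$ is bounded away from $0$, and $\|b_n-b\|_\mu\to0$ by Theorem 6.1. Both variances are eventually at most their values at $1/\ln n$, which tend to $0$. So the ratio tends to $1$.

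It remains to exclude smaller $\alpha$. From (1.4),
$$\|b\|_\mu^2\le\alpha^{s-\mu}\|f\|_s^2,\qquad\mu\le s\le\mu+2. \tag{2.4}$$
Take $s=\max\{\mu,\nu\}$. At $\alpha=\alpha_n$ this gives
$$\|b\|_\mu^2\lesssim\alpha_n^{\nu-\mu}=\alpha_n^{-\mu}\ln n/n=o(\bar V_n).$$
Thus both errors at $\alpha_n$ are asymptotic to the corresponding variances. The variances are nonincreasing in $\alpha$, so admitting $\alpha<\alpha_n$ changes each infimum only by a factor $1+o(1)$. □

**COROLLARY 2.2.** *With the assumptions and points of Theorem 2.3, let $f\in H_s$, where $s\ge\nu$ and $\mu<s\le\mu+2$. If $\alpha\approx n^{-2p/(2ps+1)}$, then*
$$\mathscr E_n(\alpha)\approx n^{-2p(s-\mu)/(2ps+1)}.$$

*Proof.* Here $n\alpha^\nu\to\infty$. Use Theorem 2.3(a), (2.4) and Theorem 6.2. □

With $\nu=\mu=1$ and $s=2$, we obtain Wahba's rate at fixed, suitably chosen points for every continuous kernel satisfying Assumption 2.3. Note also that Theorem 2.3(b) places no regularity condition on the coefficients $f_j$. It therefore covers the lacunary functions of [17, (3.4)] that lie in $H_\mu\cap H_\nu$.

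The last result shows what cannot be improved.

**THEOREM 2.4.** (a) *For each $p>1/2$ there are $X$, $\omega$ and $Q$ satisfying Assumptions 2.1 and 2.3, and $c>0$, with the following property. For any $n$ points and any power $m$ of $2$ with $3\sqrt n\le m\le n$, some $f\ne0$ satisfies the reverse of* (2.1) *at $\alpha=m^{-2p}$, with $c$ in place of $C$.*

(b) *There is a continuous kernel on $[0,1]$ for which $\rho_n$ is unbounded when $x_i=i/n$. There is another for which $\rho_n$ is unbounded for almost every sequence of independent uniform points.*

(c) *There is a bounded discontinuous kernel on $[0,1]$ for which $\rho_n\ge1-2^{-1/2}$ for all $n$ and all points.*

*Proof.* See Examples 7.1–7.4. □

## 3. Estimate of Signed Sums

In this section and the next, $|v|$ is the norm of a vector and $v\otimes v$ is the operator $y\mapsto(y,v)v$. Unmarked norms of operators are operator norms.

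**THEOREM 3.1.** *For $k$ in a finite set, let $v_{1k},\dots,v_{nk}$ belong to a real Hilbert space $U_k$. Suppose that*
$$\sum_i|v_{ik}|^2\,v_{ik}\otimes v_{ik}\le I\ \text{ for each }k,\qquad\sum_k|v_{ik}|\le1\ \text{ for each }i.$$
*Then there are signs $t_i=\pm1$ such that $\|\sum_it_i\,v_{ik}\otimes v_{ik}\|\le129$ for every $k$.*

*Proof.* We may take the $U_k$ finite-dimensional. Replace each $k$ by two copies, with $s_k=1$ for one and $s_k=-1$ for the other. Now $\sum_k|v_{ik}|\le2$.

Let $\mathscr S$ be the space of block diagonal symmetric matrices on $\bigoplus U_k$. For each pair $e=(i,k)$ with $v_e\ne0$, put $a_e=v_e\otimes v_e\in\mathscr S$. We must find signs with $\sum_es_kt_ia_e\le129I$.

*A minimization problem.* For $z>0$ and $|t|\le1$, define
$$\psi_e(z)=2^{11}\Bigl(z+\frac{z^2}{|v_e|^2}\Bigr),\qquad m_e(t,z)=\begin{cases}\min\{1,\ s_kt+(2-t^2)\psi_e(z)\},&|t|<1,\\ s_kt,&|t|=1.\end{cases}$$
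Then $m_e\ge s_kt$, and $m_e$ is lower semicontinuous. For $\mathbf t\in[-1,1]^n$ and positive definite $Z\in\mathscr S$, let $z_e=(Zv_e,v_e)$ and
$$M(\mathbf t,Z)=Z^{-1}+\sum_em_e(t_i,z_e)a_e.$$
Given $\delta>0$, minimize $b+\delta\operatorname{tr}Z$ over all $(\mathbf t,Z,b)$ with $M(\mathbf t,Z)\le bI$.

The point $(0,I/64,129)$ is feasible, since there $m_e\le65|v_e|^2$. On a sublevel set, $b$, $Z$ and $Z^{-1}$ are bounded, and the constraint is closed. Hence a minimizer exists. Choose one for which $J=\{i:|t_i|<1\}$ has the fewest elements.

We shall show that $J$ is empty. It then follows that
$$\sum_es_kt_ia_e\le bI\le(129+\delta\operatorname{tr}I/64)I.$$
Since there are finitely many choices of signs, letting $\delta\to0$ proves the theorem.

Suppose that $J$ is not empty. Call $e=(i,k)$ *active* if $i\in J$ and $m_e<1$. Each $i\in J$ belongs to an active pair, for otherwise we could set $t_i=1$ without increasing $M$. From now on, sums run over active pairs. Put $g_e=(2-t_i^2)\psi_e'(z_e)$, and note that $z\psi_e'\le2\psi_e$ and $z\psi_e''\le\psi_e'$. An active pair has $(2-t_i^2)\psi_e<2$, so
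$$\psi_e<2,\qquad z_e<|v_e|/32,\qquad g_ez_e<4,\qquad\sum_eg_ez_e^2\le|J|/4. \tag{3.1}$$

*The first variation.* Keep $t_i$ fixed for $i\notin J$. Define $\tilde M$ like $M$, but use $s_kt_i+(2-t_i^2)\psi_e(z_e)$ for active pairs and hold the other $m_e$ at their present values. Near the minimizer, $\tilde M$ is smooth and $\tilde M\ge M$, with equality at the minimizer. Its derivative in $Z$ is
$$L[D]=-Z^{-1}DZ^{-1}+G[D],\qquad G[D]=\sum_eg_e(Dv_e,v_e)a_e.$$

By minimality, there is no $(D,c)$ with $L[D]-cI$ negative definite and $c+\delta\operatorname{tr}D<0$. Separating a subspace from an open convex cone, we obtain $P\ge0$ in $\mathscr S$ and $\gamma\ge0$, not both zero, such that
$$\operatorname{tr}P(L[D]-cI)+\gamma(c+\delta\operatorname{tr}D)=0\qquad\text{for all }(D,c).$$
Thus $\gamma=\operatorname{tr}P$, and we may take $\gamma=1$. Then
$$\operatorname{tr}PL[D]=-\delta\operatorname{tr}D,\qquad\text{that is,}\qquad Z^{-1}PZ^{-1}=G[P]+\delta I. \tag{3.2}$$
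In particular, $P$ is positive definite.

The map $L$ is invertible. Indeed, let $L[D]=0$, and let $c\ge0$ be least with $-cP\le D\le cP$. Since $G$ preserves order,
$$\pm D=\pm ZG[D]Z\le cZG[P]Z=c(P-\delta Z^2).$$
This forces $c=0$.

Put $r_e=(Pv_e,v_e)>0$, and define Euclidean norms on $\mathscr S$ and $\mathbb R^J$ by
$$\|Y\|_P^2=\operatorname{tr}PYZY,\qquad\|h\|_J^2=\sum_er_e\psi_eh_i^2.$$
Then $\|a_e\|_P^2=r_ez_e$, and different blocks are orthogonal. Let $\ell_e(Y)=(ZYZv_e,v_e)$. The Cauchy–Schwarz inequality gives $\ell_e(Y)^2\le z_e(ZYZYZv_e,v_e)$, so by (3.2),
$$\sum_e\frac{g_er_e}{z_e}\ell_e(Y)^2\le\operatorname{tr}\bigl(G[P]ZYZYZ\bigr)\le\|Y\|_P^2. \tag{3.3}$$

*The second variation.* Given $h\in\mathbb R^J$, the implicit function theorem gives a smooth curve $Z(\tau)$ through $Z$ on which $\tilde M(\mathbf t+\tau h,Z(\tau))$ is constant. This curve is feasible with the same $b$, so $\operatorname{tr}Z''(0)\ge0$. Put $Y=Z^{-1}Z'(0)Z^{-1}$, which depends linearly on $h$. One differentiation gives
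$$Y=Bh+TY,\qquad Bh=\sum_e(s_k-2t_i\psi_e)h_ia_e,\qquad TY=\sum_eg_e\ell_e(Y)a_e. \tag{3.4}$$
Differentiate twice, multiply by $P$ and take the trace. By (3.2),
$$\delta\operatorname{tr}Z''(0)=2\|Y\|_P^2-2\|h\|_J^2-4\sum_er_et_i\psi_e'h_i\ell_e(Y)+\sum_er_e(2-t_i^2)\psi_e''\ell_e(Y)^2.$$
We have $(\psi_e')^2/\psi_e\le2g_e/z_e$ and $(2-t_i^2)\psi_e''\le g_e/z_e$. Hence (3.3) and the Cauchy–Schwarz inequality yield
$$0\le3\|Y\|_P^2+4\sqrt2\,\|h\|_J\|Y\|_P-2\|h\|_J^2,$$
and therefore
$$\|h\|_J\le4\|Y\|_P. \tag{3.5}$$

*A count of dimensions.* We estimate the Hilbert–Schmidt norms of $B$ and $T$ relative to $\|\cdot\|_J$ and $\|\cdot\|_P$. Since $|s_k-2t_i\psi_e|\le5$ and $z_e\le2^{-11}\psi_e$,
$$\|B\|_{HS}^2\le25\cdot2^{-11}|J|.$$
The map $T$ is the composition of $Y\mapsto((g_er_e/z_e)^{1/2}\ell_e(Y))_e$, which is a contraction by (3.3), with $(y_e)\mapsto\sum y_e(g_ez_e/r_e)^{1/2}a_e$. So by (3.1),
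$$\|T\|_{HS}^2\le\sum_eg_ez_e^2\le|J|/4.$$

By (3.5), the matrices $Y$ obtained above form a space of dimension $|J|$, on which $Y\mapsto h$ has norm at most $4$. Taking Hilbert–Schmidt norms on this space in (3.4) gives
$$|J|^{1/2}\le4\|B\|_{HS}+\|T\|_{HS}\le\bigl(20\cdot2^{-11/2}+\tfrac12\bigr)|J|^{1/2}<|J|^{1/2}.$$
This contradiction shows that $J$ is empty. □

## 4. Estimates of the Quadrature Error

For $k=0,1,\dots$, let $w_k$ be a continuous map from $X$ into a real Hilbert space, with
$$|w_k(x)|^2\le2^k,\qquad S_k=\int w_k\otimes w_k\,d\omega\le I. \tag{4.1}$$
For a finite list $\Pi$ of points, let $S_k(\Pi)$ be the average of $w_k\otimes w_k$ over $\Pi$.

There are positive numbers $\chi_j\to0$ such that any list of $2^j$ points, $j\ge1$, can be arranged in pairs $(y_i,y_i')$ with
$$\sum_i|w_0(y_i)-w_0(y_i')|^2\le2^j\chi_j^2. \tag{4.2}$$
To see this, divide $X$ into finitely many sets on each of which $w_0$ varies by at most $\epsilon$, and form as many pairs as possible within these sets. The number of remaining pairs is bounded independently of $j$, and $\epsilon$ is arbitrary.

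**LEMMA 4.1.** *Any list $\Pi$ of $2^j$ points, $j\ge1$, can be split into two lists $\Pi'$ of equal length, each satisfying*
$$\|S_0(\Pi')-S_0(\Pi)\|\le2^{14}\chi_j2^{-j/2}$$
*and*
$$\|S_k(\Pi')-S_k(\Pi)\|\le365\cdot2^{(k-j)/2}\quad\text{for every }k\le j-22\text{ with }\|S_k(\Pi)\|\le2.$$

*Proof.* Pair the points as in (4.2). For each $k$ in the statement, form the two families
$$2^{-(j+k+1)/4}w_k(y_i),\qquad2^{-(j+k+1)/4}w_k(y_i').$$
Each satisfies the first hypothesis of Theorem 3.1. For fixed $i$, the norms of all these vectors sum to at most $2\sum_{k\le j-22}2^{(k-j-1)/4}<1/2$.

A difference of two positive operators of rank at most one has at most one eigenvalue of each sign. So we can write
$$w_0(y_i)\otimes w_0(y_i)-w_0(y_i')\otimes w_0(y_i')=v_i^+\otimes v_i^+-v_i^-\otimes v_i^-,$$
with $|v_i^\pm|^2\le2|w_0(y_i)-w_0(y_i')|$. Add the two families $(2^{j+10}\chi_j^2)^{-1/4}v_i^\pm$. By (4.2), the fourth powers of the norms in each of these sum to at most $2^{-8}$. Hence the first hypothesis holds again, and each norm is at most $1/4$.

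Theorem 3.1 now gives signs $t_i$. Put $y_i$ in the first half if $t_i=1$, and $y_i'$ otherwise. For either half,
$$S_k(\Pi')-S_k(\Pi)=\pm2^{-j}\sum_it_i\bigl[w_k(y_i)\otimes w_k(y_i)-w_k(y_i')\otimes w_k(y_i')\bigr].$$
The bounds follow, since $258\cdot2^5<2^{14}$ and $258\sqrt2<365$. □

**THEOREM 4.1.** *Under* (4.1) *there is a sequence $x_1,x_2,\dots$ in $X$ for which*
$$D_{kn}=\Bigl\|\sum_{i=1}^nw_k(x_i)\otimes w_k(x_i)-nS_k\Bigr\|$$
*satisfies $D_{kn}\le2^{12}(2^kn)^{1/2}+2^{k+23}$ for all $k$ and $n$, and $D_{0n}=o(n^{1/2})$.*

*Proof.* Fix an integer $r\ge2$. By the law of large numbers in the Hilbert–Schmidt norm, there is a list $\Pi_0$ of $2^q$ points, with $q\ge r+22$, such that $\|S_k(\Pi_0)-S_k\|\le1/r$ for $k\le r$. Halve this list by Lemma 4.1, then halve both halves, and continue down to single points.

Every resulting list $\Pi$ of length $2^j$ satisfies
$$\|S_k(\Pi)-S_k\|\le1/r+2^{10}2^{(k-j)/2},\qquad k\le\min\{r,j-22\}. \tag{4.3}$$
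This follows by downward induction on $j$. Indeed, (4.3) implies $\|S_k(\Pi)\|\le2$, so Lemma 4.1 applies, and $2^{10}+365<2^{10}\sqrt2$. Summing the first bound of the lemma, we also have, for all $j$,
$$\|S_0(\Pi)-S_0\|\le1/r+\gamma_j2^{-j/2},\qquad\gamma_j=2^{14}\sum_{l>j}\chi_l2^{(j-l)/2}. \tag{4.4}$$
Here $\gamma_j\to0$, and $\gamma_j$ does not depend on $r$.

Order $\Pi_0$ so that each of these lists is a block of consecutive points. For $n\le2^q$, the first $n$ points form a union of blocks of distinct lengths $2^j\le n$. Let $k\le r$. By (4.3), the blocks with $j\ge k+22$ contribute at most $n/r+2^{12}(2^kn)^{1/2}$ to $D_{kn}$.

The remaining points lie inside one block of length $2^{k+22}$. Their contribution is the norm of a difference of two positive operators, each of norm at most $2^{k+23}$. Together with (4.4), this gives
$$D_{kn}\le\frac nr+2^{12}(2^kn)^{1/2}+2^{k+23},\qquad D_{0n}\le\frac nr+\sum_{2^j\le n}\gamma_j2^{j/2}.$$
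The last sum is $o(n^{1/2})$.

Since $X$ is compact, we can let $r\to\infty$ through a subsequence along which the $i$th point converges for every $i$. By continuity of the $w_k$, the limit points have the required properties. □

**THEOREM 4.2.** *Under Assumption 2.1 there is a sequence satisfying* (2.2) *for which*
$$\delta_n(\alpha)\le C\Bigl[\Bigl(\frac{N(\alpha)}n\Bigr)^{1/2}+\frac{N(\alpha)}n\Bigr],\qquad n\ge1,\quad0<\alpha\le\lambda_1,$$
*and $\delta_n(\alpha_0)=o(n^{-1/2})$ for some $\alpha_0>0$.*

*Proof.* By (1.5), for each $l\ge0$ there is $\alpha_l$ with $N(\alpha_l)=4^l$. Put $q_m(x)=\sum_{j>m}\lambda_j\phi_j(x)^2$, and let $m_l$ be the least $m$ with $\int q_m\,d\omega\le\kappa4^{-l}$. Define
$$w_{2l}(x)=(\mathscr Q+\alpha_l)^{-1/2}Q(\cdot,x)\in H,\qquad w_{2l+1}(x)=\bigl(4^lq_{m_l}(x)/\kappa\bigr)^{1/2}\in\mathbb R.$$
We have $|w_{2l}|^2\le N(\alpha_l)$ and $S_{2l}=\mathscr Q(\mathscr Q+\alpha_l)^{-1}$. Also $w_{2l+1}^2\le4^l$ and $S_{2l+1}\le1$. Thus (4.1) holds, and we take the sequence of Theorem 4.1.

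By the reproducing property, $\delta_n(\alpha_l)=D_{2l,n}/n$. In particular, $\delta_n(\alpha_0)=o(n^{-1/2})$. If $\alpha\le\lambda_1$, then $N(\alpha)\ge1/2$, so the least $l\ge0$ with $4^l>N(\alpha)$ has $4^l\le4N(\alpha)$. For this $l$ we have $\alpha_l<\alpha$, and hence $\delta_n(\alpha)\le\delta_n(\alpha_l)$. The bound on $\delta_n(\alpha)$ follows.

Given $m$, let $l\ge0$ be the largest integer with $\int q_m\,d\omega\le\kappa4^{-l}$. Then $q_m\le q_{m_l}$, so
$$\frac1n\sum_{i=1}^nq_m(x_i)\le\kappa4^{-l}\Bigl(1+\frac{D_{2l+1,n}}n\Bigr)\le C\Bigl(\kappa4^{-l}+\frac\kappa n\Bigr).$$
Since $\kappa4^{-l}<4\int q_m\,d\omega$, this is (2.2). □

## 5. Transformation of the Data

The case $\rho=0$ of the following lemma is the factorization lemma of Douglas [8]. For Theorem 2.2 it matters that the norm of $T$ remains at most $1$ when $\rho>0$.

**LEMMA 5.1.** *Let $A:H\to U$ and $B:H\to U'$ be bounded operators between real separable Hilbert spaces, with*
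$$\|Bf\|_{U'}\le\|Af\|_U+\rho\|f\|_H\qquad\text{for all }f\in H.$$
*Then there is $T:U\to U'$ with $\|T\|\le1$ and $\|TA-B\|\le\rho$.*

*Proof.* Suppose first that the spaces are finite-dimensional. The operators $TA+\rho T_1$, where $T$ and $T_1$ are contractions, form a compact convex set. If $B$ were not in this set, separation would give $Y:U'\to H$ with
$$\operatorname{tr}BY>\operatorname{tr}M_1+\rho\operatorname{tr}M_0,\qquad M_0=(Y^*Y)^{1/2},\quad M_1=(Y^*A^*AY)^{1/2}.$$

Both $M_0$ and $M_1$ vanish on $\ker Y$, and $M_0$ is positive definite on $(\ker Y)^\perp$. In the latter space take orthonormal eigenvectors $c_j$ of $M_0^{-1/2}M_1M_0^{-1/2}$, with eigenvalues $\gamma_j\ge0$. The vectors $y_j=M_0^{1/2}c_j$ and $y_j'=M_0^{-1/2}c_j$ form dual bases, with $M_0y_j'=y_j$ and $M_1y_j'=\gamma_jy_j$. Therefore $\|Yy_j'\|_H=|y_j|$ and $\|AYy_j'\|_U=\gamma_j|y_j|$. The hypothesis now gives
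$$\operatorname{tr}BY=\sum_j(BYy_j',y_j)\le\sum_j(\gamma_j+\rho)|y_j|^2=\operatorname{tr}M_1+\rho\operatorname{tr}M_0,$$
a contradiction.

In general, apply this to increasing finite-dimensional subspaces of $H$ with dense union, and to their images under $A$ and $B$. Extend each resulting contraction by zero. A limit point in the weak operator topology has the required properties. □

## 6. Estimates of the Bias and Variance

Throughout this section we use the assumptions and points of Theorem 2.3. Since $\sum\lambda_j^\nu<\infty$, we have $\nu>1/2p$, and so $\mu<2-1/2p$. Put
$$\tau_j=\frac\alpha{\lambda_j},\qquad\|g\|_*^2=\|g\|^2+\alpha^\nu\|g\|_\nu^2=\sum_j(1+\tau_j^\nu)g_j^2.$$

Let $\kappa_\nu=\max Q_\nu(x,x)$. Apply (2.1) and (1.5) to $Q_\nu$, with $\alpha^\nu$ in place of $\alpha$. This gives
$$\bigl||g|_n-\|g\|\bigr|\le\theta\|g\|_*,\qquad\theta=C\bigl(\kappa_\nu/(n\alpha^\nu)\bigr)^{1/2}.$$
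If $\theta\le1$, then $\bigl||g|_n^2-\|g\|^2\bigr|\le3\theta\|g\|_*^2$, and by polarization,
$$|(g,h)-(g,h)_n|\le3\theta\|g\|_*\|h\|_*,\qquad g,h\in H_\nu. \tag{6.1}$$
As in [17, Section 4], we compare the two problems through $F=(\mathscr Q+\alpha)^{-1}(\mathscr Q-\mathscr Q_n)$.

**LEMMA 6.1.** *Let $\theta\le1/12$. If $g,h\in H_\nu$ and $(\mathscr Q_n+\alpha)h=(\mathscr Q+\alpha)g$, then*
$$\|h-g\|_\mu\le9\theta\alpha^{-\mu/2}\|g\|_*,\qquad0\le\mu\le2-\nu.$$

*Proof.* We have $h-g=Fh$. The $j$th coefficient of $Fh$ is $c_j/(1+\tau_j)$, where $c_j=(h,\phi_j)-(h,\phi_j)_n$. By (6.1),
$$\sum_jc_j^2/(1+\tau_j^\nu)\le9\theta^2\|h\|_*^2.$$
Since $\tau^\mu(1+\tau^\nu)\le2(1+\tau)^2$ for $\tau>0$, it follows that
$$\|Fh\|_\mu^2\le18\theta^2\alpha^{-\mu}\|h\|_*^2.$$
The cases $\mu=0$ and $\mu=\nu$ give $\|Fh\|_*\le6\theta\|h\|_*\le\frac12\|h\|_*$. Hence $\|h\|_*\le2\|g\|_*$, and the lemma follows. □

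Up to sign, the discrete and continuous biases are
$$b_n=f-E\mathscr Ku_{n\alpha},\qquad b=\alpha(\mathscr Q+\alpha)^{-1}f.$$

**THEOREM 6.1.** *If $\theta\le1/12$, then*
$$\|b_n-b\|_\mu^2\le C\frac{\kappa_\nu}n\alpha^{-\mu}\|f\|_\nu^2.$$

*Proof.* By (1.2), $(\mathscr Q_n+\alpha)b_n=\alpha f=(\mathscr Q+\alpha)b$. Also,
$$\|b\|_*^2=\sum_j(1+\tau_j^\nu)\frac{\tau_j^2}{(1+\tau_j)^2}f_j^2\le2\sum_j\tau_j^\nu f_j^2=2\alpha^\nu\|f\|_\nu^2.$$
Now apply Lemma 6.1. □

The two variances are
$$V_n=E\|\mathscr Ku_{n\alpha}-E\mathscr Ku_{n\alpha}\|_\mu^2,\qquad\bar V_n=\frac{\sigma^2}n\alpha^{-\mu}\sum_j\frac{\tau_j^\mu}{(1+\tau_j)^2}.$$
The first is finite because $\mu\le2-\nu$ implies $Q(\cdot,x)\in H_\mu$.

**THEOREM 6.2.** *Both $V_n$ and $\bar V_n$ are nonincreasing in $\alpha$. If $\alpha\to0$ and $n\alpha^\nu\to\infty$, then*
$$V_n\sim\bar V_n\approx\frac{\sigma^2}n\alpha^{-\mu-1/2p}.$$

*Proof.* Let $\mathbf c_l$ be orthonormal eigenvectors of $Q_n$. By (1.2) and Assumption 2.2,
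$$V_n=\frac{\sigma^2}{n^2}\sum_{l=1}^n(\lambda_{nl}+\alpha)^{-2}\Bigl\|\sum_ic_{li}Q(\cdot,x_i)\Bigr\|_\mu^2.$$
This and (1.4) prove the monotonicity. The order of $\bar V_n$ follows from Assumption 2.3 by comparison with an integral.

Put $h=\mathscr Ku_{n\alpha}-E\mathscr Ku_{n\alpha}$ and $g=(\mathscr Q+\alpha)^{-1}n^{-1}\sum_i\varepsilon_iQ(\cdot,x_i)$. Then
$$E\|g\|_\mu^2=\frac{\sigma^2}n\alpha^{-\mu}\sum_j\frac{\tau_j^\mu}{(1+\tau_j)^2}|\phi_j|_n^2.$$
Fix $L\ge1$. For $\tau_j\le L$, (6.1) gives $\bigl||\phi_j|_n^2-1\bigr|\le3\theta(1+L^\nu)\to0$. For $\tau_j>L$, we have
$$\tau_j^\mu(1+\tau_j)^{-2}\le L^{\mu+\nu-2}\alpha^{-\nu}\lambda_j^\nu.$$
Assumption 2.3 gives $\sum_{\lambda_j<t}\lambda_j^\nu\lesssim t^{\nu-1/2p}$. Hence (2.2) for the kernel $Q_\nu$ yields
$$\sum_{\tau_j>L}\frac{\tau_j^\mu}{(1+\tau_j)^2}\bigl(1+|\phi_j|_n^2\bigr)\lesssim L^{\mu-2+1/2p}\alpha^{-1/2p}+\frac1{n\alpha^\nu},$$
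with a constant independent of $L$. The exponent of $L$ is negative. Letting $n\to\infty$ and then $L\to\infty$ shows that $E\|g\|_\mu^2\sim\bar V_n$.

The cases $\mu=0$ and $\mu=\nu$ give $E\|g\|_*^2\lesssim\sigma^2n^{-1}\alpha^{-1/2p}$. By (1.2), Lemma 6.1 applies to $g$ and $h$, so
$$E\|h-g\|_\mu^2\lesssim\theta^2\bar V_n=o(\bar V_n).$$
Therefore $V_n=E\|h\|_\mu^2\sim\bar V_n$. □

## 7. Examples

*Example 7.1 (the order in (2.1)).* The idea is that a sparse graph cannot approximate a complete graph too closely; compare [2]. For $m=2^k$, $k\ge1$, let $X_k$ be the set of ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,m\}$, with the uniform measure. Let $X=\prod X_k$, with the product measure. For $c\in\mathbb R^m$ with $\sum c_a=0$, put
$$f_c(x)=((m-1)/2)^{1/2}(c_a-c_b),$$
where $(a,b)$ is the $k$th coordinate of $x$. Then $\|f_c\|=|c|$. Since $f_c$ has mean $0$, the spaces belonging to different $k$ are orthogonal.

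Define $Q$ by giving the $k$th space the eigenvalue $m^{-2p}$. The squares of an orthonormal basis of this space sum to the constant $m-1$. Hence Assumptions 2.1 and 2.3 hold, and $N(m^{-2p})\approx m$.

Given $n$ points, let $n_{ab}$ count those whose $k$th coordinate is $(a,b)$ or $(b,a)$. Put $q=2n/(m(m-1))$, so that $q\le1/2$ when $m\ge3\sqrt n$. Then
$$|f_c|_n^2-|c|^2=\frac{m-1}{2n}\sum_{a<b}(n_{ab}-q)(c_a-c_b)^2.$$
The matrix of the last sum annihilates constant vectors. Since the $n_{ab}$ are integers with sum $n$, its squared Hilbert–Schmidt norm is at least
$$2\sum_{a<b}(n_{ab}-q)^2\ge2n(1-q)\ge n.$$
It therefore has a unit eigenvector $c$, with $\sum c_a=0$, whose eigenvalue has modulus at least $(n/m)^{1/2}$. Thus $\bigl||f_c|_n^2-1\bigr|\ge\frac14(m/n)^{1/2}$, and for $m\le n$,
$$\bigl||f_c|_n-1\bigr|\ge\tfrac1{12}(m/n)^{1/2}.$$
At $\alpha=m^{-2p}$ we have $\|f_c\|^2+\alpha\|f_c\|_H^2=2$. This proves Theorem 2.4(a).

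In the remaining examples, $\omega$ is Lebesgue measure on $[0,1]$.

*Example 7.2 (equally spaced points).* Let $\phi_j(x)=\sqrt2\sin(2^j\pi x)$ and $\lambda_j=j^{-2p}$, with $p>1/2$. If $n=2^k$ and $x_i=i/n$, every $\phi_j$ with $j\ge k$ vanishes at all the points. Hence $\rho_n^2\ge2^kk^{-2p}\to\infty$. By (1.2), we also have $\mathscr E_n(\alpha)\ge\sum_{j\ge k}f_j^2\lambda_j^{-\mu}$ for every $\alpha$. When $f_j$ decays like a power of $j$, this lower bound is a power of $1/\ln n$, in contrast with Corollary 2.2.

*Example 7.3 (random points).* For $l\ge1$, divide $(2^{-l},2^{1-l})$ into $2^{l^3}$ cells of equal length $h_l$. On each cell place a tent function $g$ of height $1/l$, and let $Q(x,y)=\sum_gg(x)g(y)$. This kernel is continuous, with $\|g\|_H=1$ and $\|g\|^2=h_l/(3l^2)$.

Consider the first $n=\lfloor l^3/(4h_l)\rfloor$ of a sequence of independent uniform points. A given cell of level $l$ is empty with probability $(1-h_l)^n\ge e^{-l^3/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the probability that no cell of level $l$ is empty is at most $2^{-l^3}e^{l^3/2}$. This is summable in $l$. So almost surely, for all large $l$, some $g$ has $|g|_n=0$ and $n\|g\|^2\sim l/12$.

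Examples 7.2 and 7.3 prove Theorem 2.4(b). In both, the discrete data cannot distinguish $0$ from certain unit vectors of $H$, while normal continuous data distinguish them with probability tending to $1$ along a subsequence. Hence the equivalence in Theorem 2.2 also fails for these points, regarded as fixed.

*Example 7.4 (a discontinuous kernel).* Let $Q(x,y)=1$ if $x$ and $y$ lie in the same interval $(2^{-l},2^{1-l}]$, and $Q(x,y)=0$ otherwise. Given $n$, choose $l$ with $1/4<n2^{-l}\le1/2$, and let $f$ be the indicator of the $l$th interval. Then $\|f\|_H=1$ and $1/2<n^{1/2}\|f\|\le2^{-1/2}$, whereas $\sum f(x_i)^2$ is an integer. Thus $\rho_n\ge1-2^{-1/2}$ for any points, which proves Theorem 2.4(c).
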